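# A Short Convergence Proof for Generic Half-Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Robini and Zhu [*SIAM J. Imaging Sci.*, 8 (2015), pp. 1752–1797]. For their class of $C^1$ objectives, half-quadratic iterations started in a bounded sublevel set converge to a stationary point, provided that the stationary points in each level set form a discrete set. The proof rests on the observation that a quadratic surrogate with two minimizers would place an entire line in the sublevel set. One passage to the limit then suffices: no matrix is inverted, no curvature is estimated, and no general convergence theorem is invoked. The same lemmas yield their point-to-set convergence and capture theorems. In a separate section, we use an identity of Jacobi to remove the boundedness assumption under their null-space condition, and we show that this condition follows from the discreteness assumption. For this class of objectives, discreteness alone therefore gives convergence from every starting point.

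**Key words.** half-quadratic optimization, iteratively reweighted least squares, majorization-minimization, nonconvex optimization, global convergence

**AMS subject classifications.** 65K05, 65K10, 90C26

## 1. Introduction.

We are concerned with minimizing functionals $\Theta:\mathbb{R}^N\to\mathbb{R}$ that can be written as

$$\Theta(x):=\sum_{k=1}^K\theta_k\big(\|A_kx-a_k\|\big),\tag{1.1}$$

where the norm is Euclidean, $A_k\in\mathbb{R}^{N_k\times N}$, and $a_k\in\mathbb{R}^{N_k}$. The *potential functions* $\theta_k:\mathbb{R}_+\to\mathbb{R}$ obey the three conditions of Robini and Zhu [1], which are in force throughout:

- (C1) $\theta_k$ is nondecreasing and not constant;
- (C2) $\theta_k$ is continuous on $\mathbb{R}_+$ and $C^1$ on $(0,+\infty)$;
- (C3) $t\mapsto\theta_k'(t)/t$ is nonincreasing and bounded on $(0,+\infty)$.

The function in (C3) has a limit at zero, so it extends to a continuous, nonnegative, nonincreasing function $\theta_k^\ddagger$ on $\mathbb{R}_+$. A *half-quadratic sequence* is a sequence $\mathcal{X}=(x^{(p)})_{p\in\mathbb{N}}$ such that

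$$x^{(p+1)}\in\operatorname*{arg\,min}_{y\in\mathbb{R}^N}\sum_{k=1}^K\varepsilon_k(x^{(p)})\,\|A_ky-a_k\|^2,\qquad \varepsilon_k(x):=\theta_k^\ddagger\big(\|A_kx-a_k\|\big).\tag{1.2}$$

Linear least squares problems always have a solution, so such sequences exist from every starting point. We call $\mathcal{X}$ *feasible* if the solution is unique at every step.

*Notation.* We write $\mathcal{S}$ for the set of stationary points of $\Theta$, $\mathcal{C}_{\mathcal{X}}$ for the set of cluster points of $\mathcal{X}$, and

$$\mathcal{S}_h:=\{x\in\mathcal{S}:\Theta(x)=h\},\qquad\mathcal{L}_0:=\{x\in\mathbb{R}^N:\Theta(x)\leqslant\Theta(x^{(0)})\}.$$

The set $\mathcal{S}$ is *level-discrete* if, for each $h$, every point of $\mathcal{S}_h$ is isolated in $\mathcal{S}_h$. The interior of a set $\mathcal{G}$, its boundary, and the distance to it are denoted by $\mathcal{G}^\circ$, $\partial\mathcal{G}$, and $d_{\mathcal{G}}$.

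**1.1. Motivation.** The recurrence (1.2) originates in edge-preserving image reconstruction [2, 3] and is known in robust estimation as iteratively reweighted least squares [4]. The potentials used in these fields are often nonconvex, and some are eventually constant. The weights $\varepsilon_k$ can then vanish, so that even the uniqueness of the next iterate is in question. Existing analyses control this degeneracy by linear algebra. We show that the boundedness of $\mathcal{L}_0$, which they assume anyway, already rules it out.

**1.2. Previous work.** Extending results such as [3, 5, 6], Robini and Zhu [1] assume that $\mathcal{L}_0$ is bounded and that

$$\text{(C4)}\qquad\bigcap_{k\in\mathcal{J}_+}\operatorname{null}(A_k)=\{0\},\qquad\mathcal{J}_+:=\{k:\theta_k\text{ is strictly increasing}\}.$$

Their main theorem [1, Theorem 3.9] states that $\mathcal{X}$ then converges to a stationary point if $\mathcal{S}$ is level-discrete. For arbitrary $\mathcal{S}$, they describe $\mathcal{C}_{\mathcal{X}}$ and prove point-to-set convergence [1, Theorems 3.7 and 3.12]. They also prove capture theorems for feasible sequences [1, Theorems 4.3 and 4.11], using the work of Jacobson and Fessler [7].

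The proof of the main theorem has three stages. First, (C4) is shown to make the normal matrix of (1.2) invertible, so that the iteration map is continuous. Second, Meyer's theorem [8] shows that the steps tend to zero and that the cluster points are fixed points. Third, Ostrowski's theorem [9] shows that $\mathcal{C}_{\mathcal{X}}$ is connected, and hence a singleton.

The shortest alternatives we know come from general majorization-minimization theory. The survey of Lange et al. [10, sections 2.1 and 2.3] gives the route above and a second one, in which uniform strong convexity of the surrogates replaces continuity of the iteration map. Razaviyayn, Hong, and Luo [11, Theorems 1 and 2] pass to the limit directly in the surrogate inequality, and they identify the limits of consecutive iterates by assuming that the surrogates have unique minimizers. To apply any of these to (1.2), one must still establish nondegeneracy of the surrogates. The later analyses [12, 13] treat inexact iterations and obtain convergence to a point from Kurdyka–Łojasiewicz or tameness assumptions, which are not made here.

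**1.3. Contributions.** We prove all the convergence theorems of [1] just listed, starting from (C1)–(C3). The proof of the main theorem consists of Lemmas 2.1, 2.2, and 3.1 and the proof of Theorem 3.2, each a few lines long.

The simplification comes from Lemma 2.2. A single convex set shows both that the iterates are trapped in a component of $\mathcal{L}_0$ and that the surrogates have unique minimizers there. This removes (C4), the normal matrix, the continuity of the iteration map, and the strong convexity constant from the argument. Taking the limit along the exit times from a ball then gives convergence without first studying the topology of $\mathcal{C}_{\mathcal{X}}$. Since only one component of $\mathcal{L}_0$ has to be bounded, local convergence becomes a corollary of the global analysis.

Several ingredients are borrowed, although we prove each of them. The majorization in Lemma 2.1 is classical [2, 4]. The limit in Lemma 3.1 is the one in [11] and [10, Proposition 2.11]. The exit-time argument underlies Ostrowski's theorem and its variants for isolated cluster points [14, Lemma 4.10], [15, Proposition 3.37]. Trapping by connected surrogate sublevel sets is due to Jacobson and Fessler [7]. What we add is the use of the trapping set to obtain uniqueness, and the resulting short path through the theory.

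We also strengthen the results. Under (C4), the global theorems hold without any boundedness assumption (Theorem 5.2), and level-discreteness implies (C4) (Corollary 5.3). These two statements rely on a known identity for weighted least squares [16, 17]. We have not seen them in the half-quadratic literature.

**1.4. Organization.** Section 2 introduces the surrogate. Section 3 proves the global theorems and section 4 the local ones. Section 5, on which nothing earlier depends, treats unbounded sublevel sets.

## 2. Half-quadratic optimization.

**2.1. Basic properties of the surrogate.** Put $r_k(x):=\|A_kx-a_k\|^2$ and

$$Q(x,y):=\Theta(x)+\frac12\sum_{k=1}^K\varepsilon_k(x)\big(r_k(y)-r_k(x)\big).$$

The function $Q$ is continuous, and $Q(x,\cdot)$ is a convex polynomial of degree at most two. The recurrence (1.2) says that $x^{(p+1)}$ minimizes $Q(x^{(p)},\cdot)$.

**Lemma 2.1.** *The functional $\Theta$ is $C^1$, and for all $x,y\in\mathbb{R}^N$:*

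(i) *$\Theta(y)\leqslant Q(x,y)$, with equality when $y=x$;*

(ii) *$x$ minimizes $Q(x,\cdot)$ if and only if $x\in\mathcal{S}$.*

*Proof.* The function

$$\eta_k(s):=\theta_k(\sqrt s)=\theta_k(0)+\frac12\int_0^s\theta_k^\ddagger(\sqrt\sigma)\,d\sigma$$

is $C^1$ and concave on $\mathbb{R}_+$. Hence $\Theta=\sum_k\eta_k\circ r_k$ is $C^1$. Replacing each $\eta_k$ in this sum by its tangent line at $r_k(x)$ gives $Q(x,\cdot)$. This proves (i) and shows that the convex function $Q(x,\cdot)$ has gradient $\nabla\Theta(x)$ at $x$, which proves (ii). ∎

**2.2. Trapping and uniqueness.** The next lemma replaces the linear algebra of earlier proofs.

**Lemma 2.2.** *Let $\mathcal{D}$ be a bounded connected component of a sublevel set $\{\Theta\leqslant c\}$. For every $x\in\mathcal{D}$, the function $Q(x,\cdot)$ has exactly one minimizer, and this minimizer lies in $\mathcal{D}$.*

*Proof.* The set $\{y:Q(x,y)\leqslant\Theta(x)\}$ is convex. By Lemma 2.1(i), it contains $x$ and is contained in $\{\Theta\leqslant c\}$. So it is contained in $\mathcal{D}$, and with it all the minimizers of $Q(x,\cdot)$. If there were two, the convex polynomial $Q(x,\cdot)$ would be constant on the segment between them, hence on the line through them. The bounded set $\mathcal{D}$ would then contain a line. ∎

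*Remark 1.* Convexity alone would not be enough, since a convex function can have a bounded segment of minimizers. This is why uniqueness appears as a hypothesis in general theories such as [11].

## 3. Global convergence to stationary points.

In this section, $\mathcal{X}$ is a half-quadratic sequence and $\mathcal{D}_0$ is the connected component of $x^{(0)}$ in $\mathcal{L}_0$. We suppose that $\mathcal{D}_0$ is bounded, as it is whenever $\mathcal{L}_0$ is bounded. Condition (C4) is not assumed.

As a component of a closed set, $\mathcal{D}_0$ is closed. By Lemma 2.2 and induction, it contains $\mathcal{X}$. Therefore

$$\mathcal{X}\text{ lies in a compact set at each point }x\text{ of which }Q(x,\cdot)\text{ has a unique minimizer.}\tag{3.1}$$

In particular, $\mathcal{X}$ is feasible. The proofs of Lemma 3.1 and Theorems 3.2 and 3.4 use the boundedness of $\mathcal{D}_0$ only through (3.1).

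**3.1. Limits of consecutive iterates.** We take limits of pairs of iterates rather than of single iterates.

**Lemma 3.1.** *The sequence $(\Theta(x^{(p)}))_p$ is nonincreasing and has a finite limit $h$. Every cluster point of the pairs $(x^{(p)},x^{(p+1)})$ has the form $(u,u)$ with $u\in\mathcal{S}_h$. Consequently, $\emptyset\neq\mathcal{C}_{\mathcal{X}}\subseteq\mathcal{S}_h$.*

*Proof.* For every $y\in\mathbb{R}^N$,

$$\Theta(x^{(p+1)})\leqslant Q(x^{(p)},x^{(p+1)})\leqslant Q(x^{(p)},y).\tag{3.2}$$

Taking $y=x^{(p)}$ gives monotonicity, and $\Theta$ is bounded below by $\sum_k\theta_k(0)$. Let $(u,v)$ be a cluster point of the pairs. Then $\Theta(u)=h$, and passing to the limit in (3.2) gives

$$Q(u,u)=h\leqslant Q(u,v)\leqslant Q(u,y)\quad\text{for all }y.$$

Thus $u$ and $v$ both minimize $Q(u,\cdot)$. So $v=u$ by (3.1), and $u\in\mathcal{S}$ by Lemma 2.1(ii). Finally, by compactness, $\mathcal{X}$ has cluster points and each of them occurs as such a $u$. ∎

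**3.2. Convergence in norm.** Theorem 3.2 and Corollary 3.3 together contain the main theorem of [1].

**Theorem 3.2.** *Suppose $\mathcal{D}_0$ is bounded. If $\mathcal{S}$ is level-discrete, then $\mathcal{X}$ converges to a point of $\mathcal{S}$.*

*Proof.* Let $z\in\mathcal{C}_{\mathcal{X}}\subseteq\mathcal{S}_h$. Let $\mathcal{B}$ be a closed ball centered at $z$ whose radius is positive and small enough that $\mathcal{B}\cap\mathcal{S}_h=\{z\}$.

Suppose $x^{(p)}\in\mathcal{B}$ and $x^{(p+1)}\notin\mathcal{B}$ for infinitely many $p$. These pairs have a cluster point $(u,v)$ with $u\in\mathcal{B}$ and $v\neq z$. But Lemma 3.1 gives $v=u\in\mathcal{B}\cap\mathcal{S}_h=\{z\}$, a contradiction.

So $\mathcal{X}$ leaves $\mathcal{B}$ only finitely often. Since it visits $\mathcal{B}$ infinitely often, it eventually stays there. The radius can be arbitrarily small, so $x^{(p)}\to z$. ∎

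**Corollary 3.3.** *If $\mathcal{L}_0$ is bounded and $\mathcal{S}=\{x^*\}$, then $\mathcal{X}$ converges to $x^*$, which is the unique global minimizer of $\Theta$.*

*Proof.* Convergence follows from Theorem 3.2. A minimizer of $\Theta$ on the compact set $\mathcal{L}_0$ is a global minimizer, and every global minimizer belongs to $\mathcal{S}$. ∎

**3.3. Convergence to the set of stationary points.** Without any assumption on $\mathcal{S}$, Lemma 3.1 gives the conclusions of [1, Theorems 3.7 and 3.12].

**Theorem 3.4.** *Suppose $\mathcal{D}_0$ is bounded, and let $h$ be the limit of the nonincreasing sequence $(\Theta(x^{(p)}))_p$.*

(i) *$\mathcal{C}_{\mathcal{X}}$ is a nonempty, compact, connected subset of $\mathcal{S}_h$.*

(ii) *$\|x^{(p+1)}-x^{(p)}\|$, $\|\nabla\Theta(x^{(p)})\|$, and $d_{\mathcal{C}_{\mathcal{X}}}(x^{(p)})$ tend to zero.*

(iii) *Either $\mathcal{X}$ is eventually constant and equal to a stationary point, or $d_{\mathcal{S}\setminus\mathcal{S}^\circ}(x^{(p)})\to0$.*

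*Proof.* (i) The set $\mathcal{C}_{\mathcal{X}}$ is closed and bounded, so by Lemma 3.1 only connectedness remains. Suppose it is the disjoint union of nonempty compact sets $\mathcal{C}_1$ and $\mathcal{C}_2$. The continuous function $f:=d_{\mathcal{C}_1}-d_{\mathcal{C}_2}$ is negative on $\mathcal{C}_1$ and positive on $\mathcal{C}_2$. Hence $f(x^{(p)})<0\leqslant f(x^{(p+1)})$ for infinitely many $p$. These pairs have a cluster point $(u,u)$, so $f$ vanishes at $u\in\mathcal{C}_{\mathcal{X}}$, a contradiction.

(ii) Each of the three quantities is a continuous function of the pair $(x^{(p)},x^{(p+1)})$. The pairs lie in a compact set, and by Lemma 3.1 these functions vanish at all their cluster points.

(iii) If $\mathcal{C}_{\mathcal{X}}$ meets $\mathcal{S}^\circ$, then some iterate is stationary. By Lemma 2.1(ii) and (3.1), $\mathcal{X}$ is constant from that iterate on. Otherwise $\mathcal{C}_{\mathcal{X}}\subseteq\mathcal{S}\setminus\mathcal{S}^\circ$, and (ii) applies. ∎

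## 4. Local convergence to isolated minimizers.

The next two results contain [1, Theorems 4.3 and 4.11]. They assume neither (C4) nor feasibility.

**Theorem 4.1.** *Let $\mathcal{G}\subset\mathbb{R}^N$ be a bounded set with $\mathcal{G}\cap\mathcal{S}\subseteq\{x^*\}$, and let $\mathcal{X}$ be a half-quadratic sequence. Suppose that, for some $q$, we have $x^{(q)}\in\mathcal{G}$ and $\Theta(x^{(q)})<\Theta(y)$ for all $y\in\partial\mathcal{G}$. Then $(x^{(p)})_{p\geqslant q}$ is feasible, lies in $\mathcal{G}$, and converges to $x^*$.*

*Proof.* We may take $q=0$. The connected set $\mathcal{D}_0$ meets $\mathcal{G}$ but not $\partial\mathcal{G}$, so $\mathcal{D}_0\subseteq\mathcal{G}$ and section 3 applies. Thus $\mathcal{X}$ is feasible and lies in the compact set $\mathcal{D}_0$. Its cluster points belong to $\mathcal{D}_0\cap\mathcal{S}\subseteq\{x^*\}$, so it converges to $x^*$. ∎

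**Definition 4.2** (see [1]). *A* cup with bottom $x^*$ *is a bounded open set $\mathcal{O}$ such that $\Theta$ is constant on $\partial\mathcal{O}$, $\mathcal{O}\cap\mathcal{S}=\{x^*\}$, and $x^*$ is a local minimizer of $\Theta$.*

**Corollary 4.3.** *A half-quadratic sequence that enters a cup is feasible from then on, stays in the cup, and converges to its bottom.*

*Proof.* Let $H$ be the value of $\Theta$ on $\partial\mathcal{O}$. By Theorem 4.1, it suffices to show that $\Theta<H$ on $\mathcal{O}$. If not, the maximum of $\Theta$ over the closure of $\mathcal{O}$ is attained at a point of $\mathcal{O}$, which is stationary and hence equal to $x^*$. Since $x^*$ is also a local minimizer, $\Theta$ is constant near $x^*$. This contradicts $\mathcal{O}\cap\mathcal{S}=\{x^*\}$. ∎

## 5. Unbounded sublevel sets.

We now show that (3.1) also follows from (C4), whatever the starting point.

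*Notation.* Let $A$ and $a$ be obtained by stacking the matrices $A_k$ and the vectors $a_k$. For a set $I$ of $N$ row indices, $A[I]$ and $a[I]$ consist of the corresponding rows. Let $\mathcal{P}$ be the convex hull of the finitely many points $A[I]^{-1}a[I]$ for which $A[I]$ is invertible.

**5.1. Boundedness of the iterates.** The following lemma goes back to Jacobi [16]. See [17] for the weighted form and [18] for its role in interior methods.

**Lemma 5.1.** *If $E$ is a nonnegative diagonal matrix and $A^TEA$ is invertible, then $x:=(A^TEA)^{-1}A^TEa$ belongs to $\mathcal{P}$.*

*Proof.* Let $A^{j}$ be $A$ with its $j$th column replaced by $a$, and let $e_I:=\prod_{i\in I}E_{ii}$. By Cramer's rule and the Cauchy–Binet formula,

$$x_j=\frac{\det(A^TEA^{j})}{\det(A^TEA)}=\frac{\sum_Ie_I\det A[I]\,\det A^{j}[I]}{\sum_Ie_I(\det A[I])^2}.$$

The terms with $A[I]$ singular vanish. For the others, $\det A^{j}[I]=\det A[I]\cdot(A[I]^{-1}a[I])_j$. So $x$ is the average of the points $A[I]^{-1}a[I]$ with nonnegative weights proportional to $e_I(\det A[I])^2$. ∎

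If $\theta_k^\ddagger(t)=0$, then $\theta_k^\ddagger$ vanishes on $[t,+\infty)$ and $\theta_k$ is constant there. Hence $\theta_k^\ddagger$ is everywhere positive when $k\in\mathcal{J}_+$. When $k\notin\mathcal{J}_+$, the function $\theta_k$ is constant on some interval, so $\theta_k^\ddagger$ has a zero and $\theta_k$ is eventually constant.

**Theorem 5.2.** *Suppose* (C4) *holds. Then every half-quadratic sequence is feasible and satisfies $x^{(p)}\in\mathcal{P}$ for $p\geqslant1$. Theorems 3.2 and 3.4 hold without the assumption that $\mathcal{D}_0$ is bounded.*

*Proof.* Let $E(x)$ be the diagonal matrix whose $k$th block is $\varepsilon_k(x)$ times the identity of order $N_k$. For $y\neq0$, condition (C4) gives

$$y^TA^TE(x)Ay=\sum_k\varepsilon_k(x)\|A_ky\|^2>0.$$

So, for every $x$, the unique minimizer of $Q(x,\cdot)$ is $(A^TE(x)A)^{-1}A^TE(x)a$, which lies in $\mathcal{P}$ by Lemma 5.1. Thus (3.1) holds with the compact set $\mathcal{P}\cup\{x^{(0)}\}$. ∎

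*Example 1.* The functional of [1, Example 2] is

$$\Theta(x)=\vartheta(|x_1|)+\vartheta(|x_2|)+\vartheta\big(\|x-(3,3)\|\big),\qquad\vartheta(t)=\frac{t^2}{1+t^2}.$$

It is bounded, and the theorems of [1] cover only some of the starting points. Here (C4) holds and $\mathcal{P}=[0,3]^2$. From any starting point, the iterates enter this square in one step, remain in it, and approach $\mathcal{S}$.

**5.2. Convergence from every starting point.** Both side conditions of the main theorem of [1] can now be deleted.

**Corollary 5.3.** *If $\mathcal{S}$ is level-discrete, then* (C4) *holds, and every half-quadratic sequence is feasible and converges to a point of $\mathcal{S}$.*

*Proof.* By Theorem 5.2, it is enough to prove (C4). Suppose that $\mathcal{V}:=\bigcap_{k\in\mathcal{J}_+}\operatorname{null}(A_k)$ is nonzero, an empty intersection being $\mathbb{R}^N$. Put

$$\mathcal{J}:=\{k:\mathcal{V}\subseteq\operatorname{null}(A_k)\}\supseteq\mathcal{J}_+.$$

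Let $\Theta_{\mathcal{J}}$ be the sum of the terms of (1.1) indexed by $\mathcal{J}$, and let $\Pi$ be the orthogonal projector onto $\mathcal{V}$.

The functional $x\mapsto\Theta_{\mathcal{J}}(x)+\|\Pi x\|^2$ has the form (1.1) and satisfies (C1)–(C4). By Theorem 5.2, it has a stationary point $z$, so that $\nabla\Theta_{\mathcal{J}}(z)=-2\Pi z\in\mathcal{V}$. But $\Theta_{\mathcal{J}}$ is invariant under translations by $\mathcal{V}$, so its gradient is orthogonal to $\mathcal{V}$. Hence $\nabla\Theta_{\mathcal{J}}(z)=0$.

Since $\mathcal{V}$ is not a finite union of proper subspaces, there is a nonzero $v\in\mathcal{V}$ with $A_kv\neq0$ for all $k\notin\mathcal{J}$. For these $k$, the potential $\theta_k$ is eventually constant. Thus, for all large $t$,

$$\Theta=\Theta_{\mathcal{J}}+\sum_{k\notin\mathcal{J}}\sup\theta_k\quad\text{in a neighborhood of }z+tv.$$

By translation invariance, these points $z+tv$ form a half-line of stationary points on which $\Theta$ is constant. So $\mathcal{S}$ is not level-discrete. ∎

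*Remark 2.* If $\Theta$ has at most one stationary point, as when it is strictly convex, then Corollary 5.3 shows that it has exactly one, say $x^*$, and that every half-quadratic sequence converges to it. Since $\Theta(x^*)\leqslant\Theta(x^{(0)})$ and $x^{(0)}$ is arbitrary, $x^*$ is the unique global minimizer. This contains [1, Corollary 3.10].
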